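# Two semidefinite relaxations of the generalized information criterion need a √n penalty on every wide design in general position

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which penalties $\alpha$ the minimum of the generalized information criterion (GIC) can be certified by convex relaxation. The setting is linear regression with $n$ observations, $d$ covariates, known variance and unrestricted coefficients. We treat the semidefinite Sherali–Adams relaxation of any order $2\le t\le d/(32n)$, and the degree-four Lasserre relaxation for $d\ge Cn^{5/2}$. For every such design in general position and every response, both report a perfect fit with $\lceil10\sqrt n\rceil$ covariates. Consequently, under a fixed true model with Gaussian errors, neither is exact for $\alpha\le\sqrt n/25$. We also give upper and lower bounds, for each data set, on the size of the smallest branch-and-bound tree built on either relaxation. The order $\sqrt n$ is sharp: on designs of coherence $O(n^{-1/2})$ and polynomial width, both relaxations are exact from $\alpha\gg\sqrt n$ up to the underfitting threshold of Xu and McLeod.

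**AMS 2000 subject classifications:** Primary 62J05; secondary 90C22, 90C57.

**Keywords and phrases:** Variable selection, information criterion, semidefinite relaxation, branch and bound.

**Contents.** 1. Introduction. 2. Generalized information criterion and its relaxations. 3. Finite-sample and asymptotic properties. 4. Proofs. 5. Conclusions.

## 1. Introduction

The GIC charges a price $\alpha$ for each covariate. Xu and McLeod [19] found that, for regular models of fixed dimension, it is consistent when $\alpha\to\infty$ and $\lim\alpha/n$ is below a signal-to-noise ratio $\gamma$. They asked what happens when the dimension grows and the candidate models come from a penalized fitting method. Consistency in growing dimension has since been established [7, 14], and it leaves a wide choice of penalties. We show that these penalties differ greatly in whether the minimum of the criterion can be certified.

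Exact minimization relies on branch and bound [2, 10], and increasingly strong convex relaxations have been proposed to supply the bounds [1, 3, 6]. The negative results known to us are of three kinds.

- Subset selection is hard on specially constructed inputs [9, 17].
- For random Gaussian data there are degree-four lower bounds for sparse principal components [16], and low-degree evidence that restricted isometry is hard to certify beyond sparsity $\sqrt n$ [5].
- Closest to this paper, Juditsky and Nemirovski [13] proved that their verifiable condition for $\ell_1$ recovery stops at sparsity of order $\sqrt n$ for every wide matrix.

Our lower bounds also hold for every wide design in general position. They concern the subset selection problem itself, allow any response, and cover a whole hierarchy of semidefinite relaxations, the degree-four Lasserre relaxation, and any rule for branching on variables. They use no complexity assumption.

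## 2. Generalized information criterion and its relaxations

Let $y\in\mathbb R^n$, and let $X$ have columns $x_1,\dots,x_d\in\mathbb R^n$. With unit error variance and $\alpha>0$,
$$\mathrm{GIC}(\mathcal S)=\mathrm{RSS}(\mathcal S)+\alpha|\mathcal S|,\qquad \mathcal S\subset\{1,\dots,d\},$$
where RSS is the residual sum of squares. Put $|z|=\sum_i z_i$ and
$$\mathcal Z=\{(\beta,z)\in\mathbb R^d\times\{0,1\}^d:\ \beta_i(1-z_i)=0\text{ for all }i\},\qquad \mathcal Z_s=\mathcal Z\cap\{|z|\le s\}.$$
The best fit of size at most $s$ minimizes $\|y-X\beta\|^2$ over $\mathcal Z_s$. A relaxation replaces evaluation at a point of $\mathcal Z_s$ by a linear functional $\tilde E$ on polynomials in $(\beta,z)$, with $\tilde E1=1$.

**The local relaxation of order $t\ge2$.** Here $\tilde E$ acts on polynomials of degree at most two in $\beta$. It satisfies $\tilde Ef^2\ge0$ for every affine $f$. It also satisfies
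$$\tilde Eg\ge0,\qquad \tilde E\{(s-|z|)g\}\ge0 \tag{2.1}$$
for every $g$ that involves at most $t$ of the pairs $(\beta_i,z_i)$ and is nonnegative on $\mathcal Z_s$. This is the Sherali–Adams construction [18] with a global semidefinite constraint. It implies the perspective constraints of [6] and the rank-one constraints of order $t$ of [1].

**The quartic relaxation.** Here $\tilde E$ acts on polynomials of degree at most four and annihilates those that vanish on $\mathcal Z$. It satisfies
$$\tilde Ef^2\ge0\quad(\deg f\le2),\qquad \tilde E\{(s-|z|)f^2\}\ge0\quad(\deg f\le1). \tag{2.2}$$
This is the second level of the Lasserre hierarchy [15].

Fix one of these relaxations. Let $\widetilde{\mathrm{RSS}}(s)$ be the infimum of $\tilde E\|y-X\beta\|^2$ over the functionals feasible at size $s$, and put
$$\widetilde{\mathrm{GIC}}(s)=\widetilde{\mathrm{RSS}}(s)+\alpha s,\qquad s=0,\dots,d.$$
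Let $\tilde\kappa(\alpha)$ be the smallest minimizer. The relaxation is *exact at* $\mathcal S_0$ if the minimum equals $\mathrm{GIC}(\mathcal S_0)$, is attained only at $s=|\mathcal S_0|$, and every optimal functional has $\tilde Ez_i=1\{i\in\mathcal S_0\}$.

A *branching tree* splits each internal node into $z_i=0$ and $z_i=1$, for some index not yet fixed. The bound at a node is the infimum of $\tilde E\|y-X\beta\|^2+\alpha s$ over feasible pairs $(s,\tilde E)$ in which $\tilde Ez_i$ has the prescribed value at each fixed index. The tree is a *certificate* if every leaf has bound at least
$$G=\min_{\mathcal S}\mathrm{GIC}(\mathcal S).$$
Let $\tau(\alpha)$ be the least number of leaves of a certificate. This definition allows the best possible branching rule, and advance knowledge of the optimal model.

## 3. Finite-sample and asymptotic properties

Put $s_n=\lceil10\sqrt n\rceil$. Put $d_0=32tn$ for the local relaxation and $d_0=\lceil C_0n^{5/2}\rceil$ for the quartic relaxation, where $C_0$ is a sufficiently large absolute constant. We use the following conditions.

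**C1.** $d\ge d_0$, and any $n$ columns of $X$ are linearly independent.

**C2.** $y=X\beta_0+\varepsilon$ with $\varepsilon\sim N(0,I_n)$. The support $\mathcal S_0$ of $\beta_0$ has fixed size $\kappa_0\ge1$, and the nonzero coefficients are fixed.

**C3.** $\|x_i\|^2=n$ for all $i$, the coherence $\mu=\max_{i\ne j}|x_i^Tx_j|/n$ tends to zero, and $\log d=o(n)$.

The independence in C1 holds almost surely whenever $X$ has a joint density, however strongly the covariates are correlated. The first two theorems need only C1.

**Theorem 3.1.** *Under C1, $\widetilde{\mathrm{RSS}}(s)=0$ for every $y\in\mathbb R^n$ and every $s\ge s_n$.*

For almost every $y$, an actual perfect fit needs $n$ covariates.

**Theorem 3.2.** *Assume C1. For any $y$ and $\alpha>0$, let $K=\lceil G/\alpha\rceil$. If $K>s_n$, then*
$$\binom{d-d_0}{K-1-s_n}\le\tau(\alpha)\le\sum_{j=0}^K\binom dj .$$

The upper bound is the cost of listing all subsets until the penalty alone reaches $G$. In effect, the relaxation shortens this search by at most about $10\sqrt n$ variables.

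Now put $\gamma=\min_{i\in\mathcal S_0}\beta_{0i}^2$. For uncorrelated standardized covariates this is the constant of [19, Section 3.1].

**Theorem 3.3.** *Assume C1 and C2, and let $\alpha/n\to r<\infty$. Each of the following holds with probability tending to one.*

*(1) If $\alpha\le\sqrt n/25$, then $\min_s\widetilde{\mathrm{GIC}}(s)<\mathrm{GIC}(\mathcal S_0)/2$. If C3 also holds, then $\tilde\kappa(\alpha)>\kappa_0$.*

*(2) If C3 holds, $\alpha/(n\mu+\log d)\to\infty$ and $r<\gamma$, then the relaxation is exact at $\mathcal S_0$.*

*(3) If C3 holds and $r>\gamma$, then $\tilde\kappa(\alpha)<\kappa_0$.*

**Corollary 3.1.** *Assume C1 and C2.*

*(1) If $d\ge2d_0$, $d/n\to\infty$ and $\alpha+\log d=o(\sqrt n)$, then*
$$\log\tau(\alpha)=\{1+o_P(1)\}\,K\log(d/K),\qquad K\ge\frac{\{1-o_P(1)\}\,n}{\max(\alpha,5\log d)} .$$

*(2) Under the conditions of Theorem 3.3 (2), $\Pr\{\tau(\alpha)=1\}\to1$.*

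Part (1) includes AIC, BIC and all constant multiples of $\log d$. For these penalties, the best possible tree has the same logarithmic size as exhaustive search.

### 3.1. Two examples

Let $X$ have independent normal entries, with columns rescaled to squared length $n$, and let $d=\lfloor n^c\rfloor$. Take $c>5/2$ for the quartic relaxation, or $c>1$ for a local relaxation of fixed order. Then $\mu=O_P(\sqrt{\log n/n})$.

The penalties $\alpha=n^\nu$, $0<\nu<1$, are all listed as consistent in [19]. Here they separate at $\nu=1/2$. For $\nu<1/2$, since $G\le\mathrm{GIC}(\mathcal S_0)=n+o_P(n)$, Corollary 3.1 gives
$$\log\tau(\alpha)=\{c+\nu-1+o_P(1)\}\,n^{1-\nu}\log n .$$
For $\nu>1/2$, no branching is needed with probability tending to one.

The order $\sqrt n$ is sharp without logarithmic factors. For $n=p^2$ with $p$ prime, DeVore [4] constructs $n^3$ columns with $\mu\le5/\sqrt n$. A small generic perturbation makes any $n$ of them independent and keeps $\mu\le6/\sqrt n$. For these designs Theorem 3.3 (2) applies as soon as $\alpha/\sqrt n\to\infty$ and $r<\gamma$.

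## 4. Proofs

We begin with five lemmas. The main construction is Lemma 4.4.

**Lemma 4.1.** *In proving Theorem 3.1, we may assume that $XX^T=I_n$ and $\|x_i\|^2=n/d$ for all $i$.*

*Proof of Lemma 4.1.* Forster's theorem [8] states that, if $d\ge n$ and any $n$ of the $x_i$ are independent, there is an invertible $A$ with
$$\sum_i\frac{Ax_ix_i^TA^T}{\|Ax_i\|^2}=\frac dn I_n .$$
So $AX\Delta$ has the required form for some positive diagonal $\Delta$. Both relaxations are invariant under rescaling the $\beta_i$. Also, $\tilde E\|A(y-X\beta)\|^2=0$ forces the positive semidefinite matrix $\tilde E(y-X\beta)(y-X\beta)^T$ to vanish. □

We use this normalization in Lemmas 4.3 and 4.4 and in the proof of Theorem 3.1. Put
$$P=X^TX,\quad Q=I_d-P,\quad H=\ker X,\quad \ell=n/d,\quad\rho=\sqrt n/d,\quad w_{ab}=2|P_{ab}|+2\rho .$$
Then $Q$ is the orthogonal projection onto $H$. Since $\sum_bP_{ab}^2=P_{aa}=\ell$ and $|P_{ab}|\le\ell$, the Cauchy–Schwarz inequality gives
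$$w_{ab}\le4\ell,\qquad\sum_bw_{ab}\le4\sqrt n,\qquad\sum_{b\in T}w_{ab}\le2\sqrt{|T|\ell}+2|T|\ell . \tag{4.1}$$

**Lemma 4.2** (Finsler's lemma). *Let $q_0,q_1$ be quadratic forms on a finite-dimensional space. Suppose $q_1\ge0$, and $q_0$ is positive definite on the null space of $q_1$. Then $q_0+\Lambda q_1$ is positive definite for all large $\Lambda$.*

*Proof of Lemma 4.2.* Otherwise there are unit vectors $v_j$ with $q_0(v_j)+jq_1(v_j)\le0$. A limit point $v$ has $q_1(v)=0$ and $q_0(v)\le0$, a contradiction. □

In the next two lemmas $d\ge C_0n^{5/2}$. Matrix norms are operator norms, and the constants in $O(\cdot)$ are absolute and independent of $C_0$.

For a set $U$ of indices, let $H_U$ consist of the vectors of $H$ that vanish on $U$, and let $J_U$ be the orthogonal projection onto $H_U$. The vectors
$$u_a=Qe_a/\sqrt{1-\ell}$$
have unit length, and $J_a=Q-u_au_a^T$. For $a\ne b$, put $g_{ab}=u_a^Tu_b=-P_{ab}/(1-\ell)$.

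If $a\in U$, then $J_Ue_a=0$. Since $\|Pe_a\|=\sqrt\ell$, it follows that
$$\|J_UDu_a\|\le2\sqrt\ell\,\|D\|\qquad\text{for diagonal }D\text{ and }a\in U. \tag{4.2}$$

For vectors $F_a\in H_a$, $a=1,\dots,d$, write $\|F\|^2=\sum_a\|F_a\|^2$ and $f_{ab}=u_b^TF_a$. Thus $f_{ab}$ is coordinate $b$ of $F_a$ divided by $\sqrt{1-\ell}$, and $\sum_{a,b}f_{ab}^2\le2\|F\|^2$.

**Lemma 4.3.** *Let $B_{ab}$, $a\ne b$, be operators on $H$ with $B_{ba}=B_{ab}^T$. Put*
$$C_{ab}=B_{ab}^T-B_{ab},\qquad c_{ab}=\frac{u_b^TC_{ab}u_a}{(1-g_{ab}^2)^2},\qquad v_{ab}=\frac{J_{ab}C_{ab}u_a}{1-g_{ab}^2}.$$
*There are operators $R_{ab}=J_aR_{ab}J_b=R_{ba}^T$ such that $B_{ab}+R_{ab}$ is symmetric and, for $F_a\in H_a$,*
$$\sum_{a\ne b}F_a^TR_{ab}F_b=\sum_{a\ne b}c_{ab}f_{ab}f_{ba}+2\sum_aF_a^Th_a+\frac12\sum_{a\ne b}F_a^TJ_{ab}C_{ab}J_{ab}F_b, \tag{4.3}$$
*where $h_a=\sum_{b\ne a}f_{ba}v_{ab}$.*

*Proof of Lemma 4.3.* Write $C,J,g$ for $C_{ab},J_{ab},g_{ab}$, and put
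$$\xi=\frac{J_au_b}{1-g^2},\qquad\eta=\frac{J_bu_a}{1-g^2}.$$
The pair $(\xi,\eta)$ is the basis dual to $(u_b,u_a)$ in their span, so $Q=\xi u_b^T+\eta u_a^T+J$. Define
$$R_{ab}=(u_b^TCu_a)\,\xi\eta^T+JCu_a\eta^T+\xi u_b^TCJ+\tfrac12JCJ .$$
Expanding $C=QCQ^T$ and using antisymmetry gives $R_{ab}-R_{ab}^T=C$. Hence $B_{ab}+R_{ab}$ is symmetric. The other assertions follow from $\xi\in H_a$, $\eta\in H_b$ and $C_{ba}=C_{ab}^T$. □

The operators in the next lemma will serve as the moments of $z_a\beta\beta^T$ and $z_az_b\beta\beta^T$ for a fictitious sparse vector in $H$.

**Lemma 4.4.** *There are symmetric operators $M_a$ and $M_{ab}=M_{ba}$ on $H$, with $M_{aa}=M_a$, such that:*

*(1) $M_au_a=u_a$ and $M_{ab}u_b=M_au_b$;*

*(2) $s_nQ-\sum_aM_a$ is positive definite on $H$;*

*(3) for all $F_1,\dots,F_d\in H$,*
$$\sum_{a,b}F_a^T(M_{ab}-M_aM_b)F_b\ge\rho\sum_a\|J_aF_a\|^2 .$$

*Proof of Lemma 4.4.* Let $D_a=\mathrm{diag}(w_{a1},\dots,w_{ad})$, and put
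$$N_a=J_aD_aJ_a,\qquad M_a=u_au_a^T+N_a,\qquad Y_a=PD_aJ_a .$$
Then $M_au_a=u_a$, $Y_au_a=0$ and $\|N_a\|,\|Y_a\|\le4\ell$. For $v\in H$,
$$v^TN_av\le2v^TD_av+8\ell\,(u_a^Tv)^2 .$$
By (4.1) and $\sum_au_au_a^T=Q/(1-\ell)$, we get $\|\sum_aM_a\|<8\sqrt n+2\le s_n$. This proves (2).

*First correction.* Apply Lemma 4.3 to $B_{ab}=M_aM_b+Y_a^TY_b$, obtaining $R_{ab},c_{ab},v_{ab},h_a$. We claim that
$$|c_{ab}|\le|P_{ab}|+O(\ell^2),\qquad\|v_{ab}\|=O(\ell^{3/2}),\qquad\|J_{ab}C_{ab}J_{ab}\|=O(\ell^3). \tag{4.4}$$
Write $J=J_{ab}$, and note that $\|M_bu_a\|=O(\ell)$ for $a\ne b$. The first bound follows from
$$u_a^TB_{ab}u_b=g_{ab},\qquad u_b^TB_{ab}u_a=O(\ell^2).$$
For the second, $JM_a=JN_a$ gives $\|JB_{ab}u_a\|=O(\ell^2)$. Also
$$JB_{ab}^Tu_a=JM_bu_a=JD_b(u_a-g_{ab}u_b),$$
which has norm $O(\ell^{3/2})$ by (4.2). For the third,
$$JB_{ab}J=JD_a(J_aJ_b+P)D_bJ=JD_a\bigl(I_d-u_au_a^T-u_bu_b^T+g_{ab}u_au_b^T\bigr)D_bJ .$$
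The term $JD_aD_bJ$ is symmetric, and the other terms are $O(\ell^3)$ by (4.2). This proves (4.4).

*Second correction.* The middle term of (4.3) is too large to neglect, so we complete its square. Put $v_{aa}=0$ and, for all $a,b$,
$$L_{ab}=\frac2\rho\sum_i(v_{ia}^Tv_{ib})\,J_au_iu_i^TJ_b .$$
For $F_a\in H_a$,
$$\sum_{a,b}F_a^TL_{ab}F_b=\frac2\rho\sum_i\|h_i\|^2 . \tag{4.5}$$
Moreover $L_{ab}=J_aD_{ab}J_b$, where $D_{ab}$ is diagonal with norm $O(\ell^3/\rho)=O(\sqrt n\,\ell^2)$.

Apply Lemma 4.3 to the $L_{ab}$ with $a\ne b$, marking the resulting objects with primes. The operator $JL_{ab}J=JD_{ab}J$ is symmetric, so the last term of (4.3) vanishes. Further, $|c'_{ab}|=O(\sqrt n\,\ell^2)$. Since
$$JC'_{ab}u_a=-JD_{ab}(u_a-g_{ab}u_b),$$
(4.2) gives $\|v'_{ab}\|=O(\sqrt n\,\ell^{5/2})$. Hence
$$\sum_a\|h'_a\|^2\le2d\max_{a,b}\|v'_{ab}\|^2\,\|F\|^2=O(n^2\ell^4)\|F\|^2,$$
and therefore
$$\Bigl|\sum_{a\ne b}F_a^TR'_{ab}F_b\Bigr|=O(n\ell^2)\|F\|^2 . \tag{4.6}$$

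*Definition of $M_{ab}$.* For $a\ne b$, put
$$M_{ab}=(B_{ab}+R_{ab})+(L_{ab}+R'_{ab}).$$
This operator is symmetric, and $M_{ba}=M_{ab}^T=M_{ab}$. The difference $M_{ab}-M_aM_b$ is unchanged by multiplication by $J_a$ on the left and $J_b$ on the right. The same is true for $a=b$, where the difference is $N_a-N_a^2$. This proves (1), and reduces (3) to the case $F_a\in H_a$.

*Positivity.* In that case the terms with $a=b$ contribute at least
$$2(1-\ell)\sum_{a\ne b}|P_{ab}|f_{ab}^2+\{2\rho-O(\ell^2)\}\|F\|^2 . \tag{4.7}$$
By (4.4) and $2|f_{ab}f_{ba}|\le f_{ab}^2+f_{ba}^2$, the first sum in (4.7) absorbs the first term of (4.3), up to $O(\ell^2)\|F\|^2$. The last term of (4.3) is $O(d\ell^3)\|F\|^2=O(n\ell^2)\|F\|^2$.

By (4.5) and $2F_a^Th_a\ge-(\rho/2)\|F_a\|^2-(2/\rho)\|h_a\|^2$,
$$2\sum_aF_a^Th_a+\sum_{a\ne b}F_a^TL_{ab}F_b\ge-\{\rho/2+O(\sqrt n\,\ell^2)\}\|F\|^2 .$$
Finally,
$$\sum_{a\ne b}F_a^TY_a^TY_bF_b\ge-\sum_a\|Y_aF_a\|^2\ge-16\ell^2\|F\|^2 .$$
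Together with (4.6), these bounds show that the left side of (3) is at least $\{3\rho/2-O(n\ell^2)\}\|F\|^2$. Since $n\ell^2/\rho=n^{5/2}/d\le1/C_0$, (3) holds for large $C_0$. □

The last lemma is the familiar Gershgorin bound for incoherent designs, carried out inside the relaxation.

**Lemma 4.5.** *Suppose $\|x_i\|^2=n$ for all $i$, and $m=n\{1-\mu(s+\kappa_0)\}>0$. Let $b\in\mathbb R^d$ be the least squares estimate supported on $\mathcal S_0$, and let $c_i=x_i^T(y-Xb)$. Let $\tilde E$ be feasible at size $s$ for either relaxation, and put $\zeta_i=\tilde Ez_i$. Then $0\le\zeta_i\le1$, $\sum_i\zeta_i\le s$, and*
$$\tilde E\|y-X\beta\|^2\ge\mathrm{RSS}(\mathcal S_0)+m\sum_{i\in\mathcal S_0}b_i^2(1-\zeta_i)-\frac1m\sum_{i\notin\mathcal S_0}c_i^2\zeta_i . \tag{4.8}$$

*Proof of Lemma 4.5.* The bounds on $\zeta_i$ are immediate. Put $\delta=\beta-b$. Let $\omega_i=1$ for $i\in\mathcal S_0$, and $\omega_i=z_i$ otherwise. On $\mathcal Z$,
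$$(\delta_i\omega_j\pm\delta_j\omega_i)^2=\delta_i^2\omega_j+\delta_j^2\omega_i\pm2\delta_i\delta_j .$$
So in both relaxations $2|\tilde E\delta_i\delta_j|\le\tilde E\delta_i^2\omega_j+\tilde E\delta_j^2\omega_i$. Both also give $\tilde E\delta_i^2z_j\ge0$ and
$$\sum_j\tilde E\delta_i^2\omega_j\le(s+\kappa_0)\tilde E\delta_i^2 .$$
Hence $\tilde E\|X\delta\|^2\ge m\sum_i\tilde E\delta_i^2$. Now
$$\|y-X\beta\|^2=\mathrm{RSS}(\mathcal S_0)-2\sum_{i\notin\mathcal S_0}c_i\beta_i+\|X\delta\|^2 .$$
For $i\notin\mathcal S_0$, use $\tilde E(m\beta_i-c_iz_i)^2\ge0$. For $i\in\mathcal S_0$, use $\tilde E\delta_i^2\ge\tilde E\delta_i^2(1-z_i)=b_i^2(1-\zeta_i)$. □

### 4.1. Proofs of the theorems

*Proof of Theorem 3.1, local relaxation.* For each set $U$ of at most two indices, we choose a symmetric matrix $\Gamma_U$ indexed by $\{0\}\cup U$. When $z=1_U$ and $\beta$ vanishes off $U$, a polynomial $g$ of degree at most two in $\beta$ is a quadratic form $g_U$ in $(1,\beta_U)$. Define
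$$\tilde Eg=\sum_U\mathrm{tr}(\Gamma_Ug_U).$$

Let the entries $\Gamma_U(0,0)$ be the uniform probabilities on these sets, and let $\zeta$ be the probability that $U$ contains a given index. Choose $b$ with $Xb=y$. For each $a$, choose $b^a$ with $Xb^a=\zeta y$ and $b^a_a=b_a$. This is possible because the columns other than $x_a$ span $\mathbb R^n$. With $B=bb^T+\Lambda Q$, set
$$\Gamma_{\{i,j\}}(0,i)=b^j_i,\qquad\Gamma_{\{i,j\}}(i,j)=B_{ij},\qquad\Gamma_{\{i,j\}}(i,i)=\Lambda w_{ij},$$
$$\Gamma_{\{i\}}(0,i)=b_i-\sum_{j\ne i}b_i^j,\qquad\Gamma_{\{i\}}(i,i)=B_{ii}-\Lambda\sum_{j\ne i}w_{ij}.$$
Then $\tilde E\beta=b$, $\tilde Ez_a\beta=b^a$ and $\tilde E\beta\beta^T=B$. Thus $\tilde E\{(X\beta-y)f\}=0$ for every affine $f$. In particular $\tilde E\|y-X\beta\|^2=0$.

Modulo the coordinates of $X\beta-y$, an affine function has the form $f_0(z)+F^T\beta$ with $F\in H$. The coefficient of $\Lambda$ in $\tilde Ef^2$ is $\|F\|^2$, and $\tilde Ef_0^2>0$ unless $f_0=0$. By Lemma 4.2, $\tilde Ef^2\ge0$ for all affine $f$ when $\Lambda$ is large.

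It remains to prove (2.1). Fix $T$ with $|T|\le t$, and $V\subset T$ with $|V|\le2$. It suffices to show that the matrices
$$\sum_{U:\,U\cap T=V}\Gamma_U\qquad\text{and}\qquad\sum_{U:\,U\cap T=V}(s-|U|)\Gamma_U,$$
restricted to $\{0\}\cup V$, are positive definite. In each, the $(0,0)$ entry is positive and row $0$ does not depend on $\Lambda$. By Lemma 4.2, we need only check that the coefficient of $\Lambda$ is positive definite on the $V\times V$ block.

For $V=\{i,j\}$ this follows from $w_{ij}>|Q_{ij}|$. For $V=\{i\}$, the two coefficients are
$$\theta=1-\ell-\sum_{j\in T\setminus\{i\}}w_{ij}\qquad\text{and}\qquad(s-1)\theta-\sum_{j\notin T}w_{ij}.$$
Since $t\ell\le1/32$, (4.1) gives $\theta>1/2$. The second coefficient then exceeds $4.5\sqrt n-4\sqrt n>0$. There are finitely many conditions, so one value of $\Lambda$ satisfies all of them. □

*Proof of Theorem 3.1, quartic relaxation.* Let $\mathcal V=\mathcal Z\cap\{X\beta=y\}$, with no restriction on $|z|$. For $|U|\le4$, let $z^U$ be the indicator of the complement of $U$. By C1 we can choose $\beta^U$ with $(\beta^U,z^U)\in\mathcal V$. We construct three functionals, each of which annihilates all polynomials of degree at most four that vanish on $\mathcal V$.

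The first, $E_0$, is a linear combination of evaluations at the points $(\beta^U,z^U)$. We choose it to agree, on polynomials in $z$ alone, with expectation under independent Bernoulli$(1/d)$ variables. This is possible because $\prod_{i\in V}(1-z_i^U)=1\{V\subset U\}$, so the equations for the coefficients are unitriangular.

For the second, take the operators of Lemma 4.4 and put
$$W_{\{a,b\}}=Q-M_a-M_b+M_{ab},\qquad W_{\{a\}}=Q-M_a-\sum_{b\ne a}W_{\{a,b\}},\qquad W_\emptyset=Q-\sum_{1\le|U|\le2}W_U .$$
Define
$$E_2g=\frac12\sum_{|U|\le2}\mathrm{tr}\{W_U\nabla_\beta^2g(\beta^U,z^U)\}.$$
By Lemma 4.4 (1), the symmetric matrix $W_U$ has range in $H_U$. So $E_2$ is a combination of second derivatives along lines contained in $\mathcal V$. It vanishes on polynomials of degree at most one in $\beta$, and
$$E_2\beta\beta^T=Q,\qquad E_2z_a\beta\beta^T=M_a,\qquad E_2z_az_b\beta\beta^T=M_{ab}.$$

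For the third, let $E_4g$ be the mean, under $\beta\sim N(0,Q)$, of the part of $g$ of degree four in $\beta$. If $g$ vanishes on $\mathcal V$, then this part vanishes on $H$.

Put $\tilde E=E_0+\Lambda E_2+\Lambda'E_4$. Then $\tilde E1=1$, $\tilde E\|y-X\beta\|^2=0$, and $\tilde E$ annihilates the polynomials that vanish on $\mathcal Z$. We choose $\Lambda$ and $\Lambda'$ to obtain (2.2).

Identify polynomials that agree on $\mathcal V$. Let $\mathcal P_j$ be the space of polynomials of degree at most two that have degree at most $j$ in $\beta$. The form $E_0f^2$ is positive definite on $\mathcal P_0$. Since $P\beta$ is constant on $\mathcal V$, each $f\in\mathcal P_1$ can be written as
$$f=f_0(z)+F_0^T\beta+\sum_az_aF_a^T\beta,\qquad F_0,F_a\in H .$$
Then
$$E_2f^2=\Bigl\|F_0+\sum_aM_aF_a\Bigr\|^2+\sum_{a,b}F_a^T(M_{ab}-M_aM_b)F_b\ge0 .$$
By Lemma 4.4 (3), equality forces $F_a=\theta_au_a$ and $F_0=-\sum_a\theta_au_a$ for some scalars $\theta_a$. In that case $f\in\mathcal P_0$, because $(1-z_a)u_a^T\beta$ is a constant multiple of $1-z_a$ on $\mathcal V$. By Lemma 4.2, $(E_0+\Lambda E_2)f^2$ is positive definite on $\mathcal P_1$ for large $\Lambda$.

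Next consider the size constraint, to which $E_4$ does not contribute. For $f_0=\theta_0+\sum_i\theta_i(z_i-1/d)$, conditioning on $z_i=1$ gives
$$E_0\bigl(|z|f_0^2\bigr)\le\frac1d\sum_i\bigl\{2\theta_0^2+2\theta_i^2(1-1/d)^2+\mathrm{Var}f_0\bigr\}\le3E_0f_0^2 .$$
For $f=f_0+F^T\beta$ with $0\ne F\in H$, Lemma 4.4 (2) gives
$$E_2\{(s-|z|)f^2\}=F^T\Bigl(sQ-\sum_aM_a\Bigr)F>0 .$$
As $s>3$, Lemma 4.2 yields the second part of (2.2) for large $\Lambda$. Fix a $\Lambda$ that meets both requirements.

Finally, $E_4f^2\ge0$ on $\mathcal P_2$. Equality holds exactly when the part of $f$ quadratic in $\beta$ vanishes on $H$, that is, when $f\in\mathcal P_1$. Another application of Lemma 4.2 gives the first part of (2.2) for large $\Lambda'$. □

*Proof of Theorem 3.2.* Put $u=K-1-s_n$. Consider a node of depth at most $d-d_0$ at which $j\le u$ indicators are fixed to one. The columns not yet fixed satisfy C1, whichever columns they are. Apply Theorem 3.1 to them, and extend the resulting functional by giving each fixed $z_i$ its prescribed value and setting its $\beta_i$ to zero.

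The extension is feasible at size $s_n+j$. So the bound at this node is at most $\alpha(K-1)<G$, and the node is not a leaf of any certificate. We now count paths, in the manner of [12]. Every binary string of length $d-d_0$ with $u$ ones leads to a node, and these nodes have disjoint sets of leaves below them. This gives the lower bound.

For the upper bound, branch on $z_1,z_2,\dots$ in order. Stop when $K$ indicators equal one, or when all are fixed. The leaves correspond to distinct sets of size at most $K$.

At a leaf with $K$ ones, $s\ge K$, so the bound is at least $\alpha K\ge G$. Suppose instead that all indicators are fixed, with ones on $\mathcal S$. For $i\notin\mathcal S$, the inequalities $\tilde E(\beta_i-\theta z_i)^2\ge0$, $\theta\in\mathbb R$, give $\tilde E\beta_i=0$. Hence
$$\tilde E\|y-X\beta\|^2\ge\|y-X\tilde E\beta\|^2\ge\mathrm{RSS}(\mathcal S).$$
Since $s\ge|\mathcal S|$, the bound is again at least $G$. □

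*Proof of Theorem 3.3.* Under C2, $\mathrm{RSS}(\mathcal S_0)=n+o_P(n)$. If C3 also holds, the quantities in Lemma 4.5 satisfy
$$b_i=\beta_{0i}+o_P(1),\qquad\max_ic_i^2=O_P(n\log d).$$
The second estimate holds because each $c_i$ is centered normal with variance at most $n$.

(1) By Theorem 3.1, $\widetilde{\mathrm{GIC}}(s_n)=\alpha s_n\le0.44n$. This proves the first assertion. Under C3, (4.8) gives $\widetilde{\mathrm{GIC}}(s)\ge n-o_P(n)$ for all $s\le\kappa_0$, which proves the second.

(2) With probability tending to one, every $s>2n/\alpha+\kappa_0$ has
$$\widetilde{\mathrm{GIC}}(s)\ge\alpha s>\mathrm{GIC}(\mathcal S_0).$$
For the remaining sizes, $m/n\to1$ uniformly. By (4.8), the difference $\tilde E\|y-X\beta\|^2+\alpha s-\mathrm{GIC}(\mathcal S_0)$ is at least
$$\sum_{i\in\mathcal S_0}(mb_i^2-\alpha)(1-\zeta_i)+\sum_{i\notin\mathcal S_0}\Bigl(\alpha-\frac{c_i^2}m\Bigr)\zeta_i+\alpha\Bigl(s-\sum_i\zeta_i\Bigr).$$
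With probability tending to one, the coefficients $mb_i^2-\alpha$, $\alpha-c_i^2/m$ and $\alpha$ all exceed one. They multiply nonnegative quantities whose sum is at least $|s-\kappa_0|$. That sum vanishes only when $s=\kappa_0$ and $\zeta=1_{\mathcal S_0}$. Evaluation at $(b,1_{\mathcal S_0})$ attains the value $\mathrm{GIC}(\mathcal S_0)$, so the relaxation is exact.

(3) Now $2n/\alpha+\kappa_0$ is bounded. Excluding larger sizes as in (2) and applying (4.8) gives
$$\min_{s\ge\kappa_0}\widetilde{\mathrm{GIC}}(s)\ge\mathrm{GIC}(\mathcal S_0)-O_P(\log d).$$
Setting to zero the coefficient of $b$ that is smallest in absolute value on $\mathcal S_0$ gives
$$\widetilde{\mathrm{GIC}}(\kappa_0-1)\le\mathrm{GIC}(\mathcal S_0)+n\{\gamma-r+o_P(1)\}.$$
Since $r>\gamma$ and $\log d=o(n)$, the result follows. □

*Proof of Corollary 3.1.* Part (2) is immediate from Theorem 3.3 (2). For part (1), put $\alpha'=\max(\alpha,5\log d)$, and let $G'$ be the minimum of the GIC with penalty $\alpha'$. Then $G/\alpha\ge G'/\alpha'$.

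For $|\mathcal S|=j$, $\mathrm{RSS}(\mathcal S)$ is at least $\mathrm{RSS}(\mathcal S\cup\mathcal S_0)$. The latter equals $\|\varepsilon\|^2$ minus a chi-square variable with at most $j+\kappa_0$ degrees of freedom. Since $Ee^{\chi_k^2/4}=2^{k/2}$, for each $\theta>0$,
$$\Pr\{G'<\|\varepsilon\|^2-\theta n\}\le2^{\kappa_0/2}e^{-\theta n/4}\sum_{j\ge0}\bigl(\sqrt2\,d^{-1/4}\bigr)^j\to0 .$$
This proves the bound on $K$, and hence $s_n/K\to0$ in probability.

Also $K\le n$, because any $n$ columns fit $y$ exactly, so $d/K\to\infty$. With probability tending to one, Theorem 3.2 now gives
$$(K-1-s_n)\log\frac d{2K}\le\log\tau(\alpha)\le K\log\frac{ed}K,$$
and the result follows. □

## 5. Conclusions

The range of consistent penalties contains a further threshold, at order $\sqrt n$. Below it, no wide design in general position allows either relaxation to certify the true model. Under the conditions of Corollary 3.1 (1), branching then costs as much as exhaustive search on the logarithmic scale. Above it, on sufficiently incoherent designs, the relaxations certify the true model without branching, up to the underfitting threshold $\gamma n$. This gives a computational reason to use the large penalties admitted by Xu and McLeod.

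The results concern certificates of optimality. A heuristic may still find the best model quickly, and it has been reported that finding a good solution is often much faster than certifying it [2, 11]. The proof of Theorem 3.1 uses unrestricted coefficients, so it does not apply after a ridge term or a bound on the coefficients is added.

We have not treated Lasserre relaxations of degree above four, or the quartic relaxation with the size constraint imposed as an equality. Whether the $\sqrt n$ threshold holds for these on every wide design remains open.

## References

[1] Atamtürk, A. and Gómez, A. (2019). Rank-one convexification for sparse regression. arXiv:1901.10334.

[2] Bertsimas, D., King, A. and Mazumder, R. (2016). Best subset selection via a modern optimization lens. *The Annals of Statistics* **44** 813–852.

[3] Cifuentes, D. and Li, Z. (2026). Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215.

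[4] DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices. *Journal of Complexity* **23** 918–925.

[5] Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2020). The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270.

[6] Dong, H., Chen, K. and Linderoth, J. (2015). Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083.

[7] Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *Journal of the Royal Statistical Society, Series B* **75** 531–552.

[8] Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* **65** 612–625.

[9] Foster, D., Karloff, H. and Thaler, J. (2014). Variable selection is hard. arXiv:1412.4832.

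[10] Furnival, G. M. and Wilson, R. W. (1974). Regressions by leaps and bounds. *Technometrics* **16** 499–511.

[11] Hastie, T., Tibshirani, R. and Tibshirani, R. J. (2020). Best subset, forward stepwise or lasso? Analysis and recommendations based on extensive comparisons. *Statistical Science* **35** 579–592.

[12] Jeroslow, R. G. (1974). Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* **6** 105–109.

[13] Juditsky, A. and Nemirovski, A. (2011). On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Mathematical Programming* **127** 57–88.

[14] Kim, Y., Kwon, S. and Choi, H. (2012). Consistent model selection criteria on high dimensions. *Journal of Machine Learning Research* **13** 1037–1057.

[15] Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization* **11** 796–817.

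[16] Ma, T. and Wigderson, A. (2015). Sum-of-squares lower bounds for sparse PCA. arXiv:1507.06370.

[17] Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing* **24** 227–234.

[18] Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3** 411–430.

[19] Xu, C. and McLeod, A. I. (2012). Further asymptotic properties of the generalized information criterion. *Electronic Journal of Statistics* **6** 656–663.
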